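# The Pass Complexity of Sparse Linear Regression with Arbitrary Design and Generic Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse linear regression with an arbitrary design matrix and support, when each of the $s^*$ nonzero coefficients has a suitably bounded density given the others. The noise is sub-Gaussian with known level $\sigma$. The sample size $n$ and the signal-to-noise ratio are at most polynomial in the dimension $d$. We give a stochastic block algorithm that, for any $p\ge C(\log d)^{2/3}$, makes at most $p$ passes over the features and attains prediction error $\sigma^2(s^*+s^{*2}/p^3)\,d^{o(1)}/n$ with probability $0.99$. No condition number appears. For $n\ge s^{*2}$ and $d\ge s^{*5}$, we prove unconditionally that this trade-off is optimal over the class, up to $d^{o(1)}$, among feature-streaming algorithms with memory $d^{0.55}$. With random access and $s^*\le n\le\sqrt d$, a variant reaches error $\sigma^2s^*d^{o(1)}/n$ in $(nd)^{1+o(1)}$ arithmetic operations.

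## 1 INTRODUCTION

In high dimensional linear regression one observes $X\in\mathbb R^{n\times d}$ and
$$y=X\beta^*+\epsilon,\qquad \|\beta^*\|_0\le s^*. \tag{1.1}$$
Least squares under a sparsity constraint has prediction error $\|X(\hat\beta-\beta^*)\|_2^2/n=O(\sigma^2s^*\log d/n)$ on every design (Raskutti et al., 2011). Computing it is NP-hard in general. The practical question is how close to this error one can get with a few passes over the data.

Standard answers involve a restricted condition number $\kappa$. This is so for the Lasso (Bickel et al., 2009) and for hard thresholding (Jain et al., 2014). Chen and Gu (2016) sample both examples and coordinate blocks to reduce the number of passes. Their analysis needs a working sparsity of order $\kappa^2s^*$, and their bounds on cost and error both grow with $\kappa$. Axiotis and Sviridenko (2020) reduced the sparsity to $O(\kappa s^*)$. Lin et al. (2026) showed that this exponent cannot be improved for sparse least squares, under a version of the Small-Set Expansion Hypothesis. There is also evidence that efficient estimators need about $s^{*2}$ samples on general designs (Buhai et al., 2024; Kelner et al., 2024).

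These obstacles concern worst-case coefficients. The synthetic experiments of Chen and Gu (2016) use Gaussian coefficients, and there a sparsity of $1.2s^*$ suffices.

In this paper, we allow any design and any support, and assume instead that the values of the nonzero coefficients are generic. When $n$ and the signal-to-noise ratio are polynomially bounded, our algorithm attains prediction error
$$\frac{\sigma^2}{n}\Big(s^*+\frac{s^{*2}}{p^3}\Big)d^{o(1)} \tag{1.2}$$
with $p\ge C(\log d)^{2/3}$ passes over the columns. Thus $o(\log d)$ passes give a $1/n$ rate on every design, and about $s^{*1/3}$ passes give the minimax rate up to $d^{o(1)}$. With $O(d)$ extra memory, each pass takes time nearly linear in the number of nonzero entries of $X$.

We also prove two lower bounds for algorithms that stream the columns with limited memory. Neither uses a complexity assumption.

- Both terms of (1.2) are necessary over our class when $n\ge s^{*2}$.
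- For worst-case coefficients, order $s^*$ passes are needed to get the error below a constant multiple of $\sigma^2$.

The rest of the paper is arranged as follows. Section 2 reviews related work, and Section 3 gives examples of generic coefficients. Section 4 presents the algorithm, and Section 5 states the theory and its implications. Section 6 concludes. All proofs are in the appendices.

**Notation.** The columns of $X$ are $x_1,\dots,x_d$, all nonzero, and $\mathrm{nnz}(X)$ is the number of nonzero entries. For $U\subseteq[d]$, $P_U$ is the orthogonal projection onto $\mathrm{span}\{x_j:j\in U\}$, and $P_U^\perp=I-P_U$. We write $\|\cdot\|$ for the Euclidean or spectral norm. $\mathrm{HT}(\beta,s)$ keeps the $s$ entries of $\beta$ of largest magnitude. The letters $c,C$ denote positive absolute constants.

## 2 RELATED WORK

For ill-conditioned designs, Kelner et al. (2023, 2024) adapt or rescale the features under structural assumptions on the covariance. The closest result for arbitrary designs is due to Chandrasekaran et al. (2025). They assume a uniformly random support and arbitrary coefficients, and obtain an error that decays as $n^{-1/2}$ in polynomial time. Our assumption is complementary to theirs. It follows the smoothed analysis of Spielman and Teng (2004) and the bounded density model of Beier and Vöcking (2006).

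Our outer loop uses several known tools. These are ridge leverage score sampling (Alaoui and Mahoney, 2015; Cohen et al., 2017), the combination of ridge and $\ell_1$ penalties (Chernozhukov et al., 2017), and added noise as a way to limit adaptivity (Dwork et al., 2015). Our inner loop combines the reweighting of Clarkson (1995), a sampling argument like that of Gärtner and Welzl (2001), and the width reduction idea of Christiano et al. (2011).

Cube-root complexities are known in oracle models. They arise for ball oracles (Carmon et al., 2020), matrix games (Karmarkar et al., 2026), and Euclidean-smooth minimization over the $\ell_1$ ball (Ouyang, 2026; Loginov et al., 2026; Martínez-Rubio et al., 2026). Those results bound optimization error. They do not remove the dependence of the statistical error on the design.

Our lower bound combines the chain of Nesterov (2004) with pointer chasing (Nisan and Wigderson, 1993; Yehudayoff, 2020). Related techniques give pass lower bounds for linear programming (Guha and McGregor, 2008; Assadi et al., 2019). Steinhardt and Duchi (2015) study memory in sparse regression when the examples are streamed.

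## 3 ILLUSTRATIVE EXAMPLES OF GENERIC COEFFICIENTS

Let $\beta^*$ be random with a fixed support $S$. For $j\in S$, let $p_j(\cdot\mid\beta^*_{-j})$ be the conditional density of $\beta^*_j$ given the other coordinates, and put
$$\phi_j=\mathbb E\Big[\sup_b\,|b|\,p_j(b\mid\beta^*_{-j})\Big]. \tag{3.1}$$
Roughly, the other coefficients determine $\beta_j^*$ only to relative accuracy $1/\phi_j$. Rescaling the coordinates does not change $\phi_j$.

**Example 3.1** (Independent Coefficients). Suppose the nonzero coefficients are independent, with densities that are nonincreasing functions of $|b|$. Then $\phi_j\le1/2$. This covers centered Gaussian, Laplace and uniform laws with arbitrary unequal scales.

**Example 3.2** (Gaussian Vectors). Suppose $\beta^*_S$ is Gaussian, and $\beta_j^*$ has conditional standard deviation $\nu_j>0$. The conditional mean has expected absolute value at most $\mathbb E|\beta_j^*|$, so
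$$\phi_j\le\big(1+\mathbb E|\beta^*_j|/\nu_j\big)/\sqrt{2\pi}. \tag{3.2}$$
In particular, multiplying the entries of any fixed sparse vector by independent $N(1,\nu^2)$ factors, with $\nu\le1$, gives $\phi_j=O(1/\nu)$.

## 4 THE PROPOSED ALGORITHM

The inputs are $X$, $y$, the noise level $\sigma$, a signal-to-noise bound $\varrho\ge1$, a confidence parameter $\delta\in(0,1)$, and a pass budget $p$. For a large absolute integer $\ell_0$, set
$$\ell=\max\{\ell_0,\lceil\log(nd\varrho/\delta)\rceil\},\qquad T=\lceil\ell^{2/3}\rceil,\qquad G=e^{\ell^{1/3}},\qquad K=e^{\ell^{2/3}},$$
$$\sigma_t=\sigma KG^{T-t},\qquad p_0=\lfloor p/(T+1)\rfloor.$$
Each column is scaled to unit length when it is read. The output is scaled back.

**Algorithm 1** Annealed Stochastic Block Selection

1. Set $A_0=I$, $U_0=\emptyset$, and $w_j=1/d$ for all $j$.
2. For $t=0,\dots,T$, do steps 3–8.
3. Draw $\Pi_t\in\mathbb R^{\ell^2\times n}$ with independent $N(0,\ell^{-2})$ entries. Define
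$$\hat h_{j,t}=2\|\Pi_tA_t^{-1/2}x_j\|^2,\qquad \psi_{j,t}=A_t^{-1/2}x_j/\hat h_{j,t}^{1/2},\qquad\Psi_t=[\psi_{1,t},\dots,\psi_{d,t}].$$
4. Draw $g_t\sim N(0,I)$ and set $z_t=A_t^{-1/2}y/\sigma_t+g_t$.
5. Let $F_0=\emptyset$. For $t\ge1$, flag the set
$$F_t=\{j:|\langle\psi_{j,t},\,z_t-A_t^{-1/2}Xb_{t-1}/\sigma_t\rangle|>\ell\}.$$
6. For each $j\in F_t$, replace $w_j$ by $Kw_j$. Then select $j$ independently with probability $q_j=\min\{1,\ell^2w_j\hat h_{j,t}\}$.
7. Add the selected indices to $U_t$ to get $U_{t+1}$. Set $A_{t+1}=A_t+\sum_{j\text{ selected}}(w_j/q_j)x_jx_j^\top$.
8. Let $u_t$ be the output of Algorithm 2 on $(z_t,\Psi_t)$. Set $[b_t]_j=\sigma_t[u_t]_j/\hat h_{j,t}^{1/2}$.
9. Put each $j$ in a set $J$ independently with probability $\min\{1,|[u_T]_j|\}$. Output a least squares fit $\hat\beta$ of $y$ on $U_T\cup J$.

The inner loop approximately minimizes
$$f(u)=\tfrac12\|z-\Psi u\|^2+\ell\|u\|_1. \tag{4.1}$$

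**Algorithm 2** Reweighted Block Lasso

1. Set $\mathcal B=\emptyset$, $u^{(0)}=0$, and $\alpha_j=1/d$ for all $j$.
2. For $k=0,\dots,p_0-1$, do steps 3–5.
3. Compute $v_{j,k}=(|\langle\psi_j,z-\Psi u^{(k)}\rangle|-\ell)_+$. Call $j$ a *violator* if $v_{j,k}>1$. For each violator, replace $\alpha_j$ by $\min\{1,2\alpha_j\}$.
4. Add a maximizer of $v_{j,k}$ to $\mathcal B$. Also add each $j$ independently with probability $\alpha_j$.
5. Let $u^{(k+1)}$ minimize $f$ over vectors supported on $\mathcal B$.
6. Output $u^{(p_0)}$.

Each iteration of Algorithm 2 is one pass over the columns. Steps 5–6 of Algorithm 1 share the first of these passes, so there are at most $p$ passes in total. The matrix $\Psi_t$ is never formed, and $A_t$ is stored through the selected columns.

The outer loop learns a norm in which the true columns are short. If a true column remains long when the added noise drops, the new observation reveals further digits of its coefficient. Those digits cannot be predicted from the past, so the column is likely to be flagged, whatever the other columns are. After $O(\ell^{1/3})$ flags, its weight forces it to be short. In the learned norm, the elementary Lasso bound that needs no design assumption already gives a $1/n$ rate.

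## 5 MAIN THEORY AND IMPLICATIONS

### 5.1 MAIN THEORETICAL RESULTS

**Definition 5.1** (Feature-Streaming Algorithm). A $p$-pass algorithm with memory $m$ reads $x_1,\dots,x_d$ in order, $p$ times. It has free access to $y$, to the current column index, and to a tape of random variables. Between columns it retains only $m$ bits and at most $m$ of the columns it has read. Its computation is unrestricted. At the end it outputs an arbitrary estimate $\hat\mu\in\mathbb R^n$ of $X\beta^*$.

**Assumption 5.2** (Noise). The vector $\epsilon$ is independent of $\beta^*$. For every unit vector $v$ and every $a>0$, $\mathbb P(|v^\top\epsilon|>a)\le2e^{-a^2/(2\sigma^2)}$.

**Assumption 5.3** (Generic Coefficients). The support $S$ is fixed with $|S|\le s^*$. For some $\phi\ge1$, we have $\phi_j\le\phi$ for all $j\in S$.

Let $\mathcal E_\varrho$ be the event $\max_j|\beta^*_j|\,\|x_j\|\le\varrho\sigma$. For a large constant $C$, put
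$$Q=\exp(C\ell^{2/3}\log\ell).$$
Then $Q=d^{o(1)}$ whenever $n\varrho/\delta\le d^{O(1)}$. We count operations in exact arithmetic, and the block Lasso problems are solved exactly.

**Theorem 5.4.** Let $X$ be arbitrary, let Assumptions 5.2 and 5.3 hold, and let $T+1\le p\le d$. Put
$$M=\frac{Q}{\delta^3}\Big(\phi s^*+\frac{(\phi s^*)^2}{p^3}\Big),\qquad m=\frac{Q}{\delta^3}(p\phi s^*)^2.$$
With probability at least $\mathbb P(\mathcal E_\varrho)-4\delta$, Algorithm 1 runs as a $p$-pass algorithm with memory $m$, and
$$\|\hat\beta\|_0\le M,\qquad \frac1n\|X(\hat\beta-\beta^*)\|^2\le\frac{\sigma^2M}{n}. \tag{5.1}$$
If the $2d$ weights are also stored, each pass costs $O(\ell^2\,\mathrm{nnz}(X))$ operations. The remaining work is $n\cdot\mathrm{poly}(m)$ operations and at most $p$ Lasso problems in at most $m$ variables.

The algorithm does not need to know $s^*$ or $\phi$. With random access to $X$, the second term of $M$ can be removed.

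**Theorem 5.5.** Let $X$ be arbitrary and let Assumptions 5.2 and 5.3 hold. Replace Algorithm 2 by the linear program of Appendix B. With probability at least $\mathbb P(\mathcal E_\varrho)-4\delta$, (5.1) holds with $M=Q\phi s^*/\delta^3$, and the total number of operations is $(nd+n^3+n^2M)\,\ell^{O(1)}$.

We now give the lower bounds. An *instance* is a fixed design together with laws for $\beta^*$ and $\epsilon$.

**Theorem 5.6.** Suppose that $2p+1\le s^*\le cn$ and
$$1\le m\le\frac{cd}{s^*p^3\log d}.$$
Fix any $p$-pass algorithm with memory $m$.

(a) For every $\phi\ge1$, there is an instance satisfying Assumptions 5.2 and 5.3 on which, with probability at least $1/2$,
$$\frac1n\|\hat\mu-X\beta^*\|^2\ge\frac{c\sigma^2}{n}\Big(s^*+\min\Big\{n,\frac{(\phi s^*)^2}{p^3}\Big\}\Big).$$
This instance has $\mathbb P(\mathcal E_\varrho)\ge1-\delta$ for $\varrho=\phi+\sqrt{2\log(2s^*/\delta)}$.

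(b) There is an instance with a deterministic $s^*$-sparse $\beta^*$ and $\epsilon\sim N(0,\sigma^2I)$ on which, with probability at least $1/2$,
$$\frac1n\|\hat\mu-X\beta^*\|^2\ge\frac{\sigma^2}{16}.$$
This instance satisfies $\mathcal E_\varrho$ with $\varrho=4n$.

**Remark 5.7.** The bounds match in the following regime. Let $\phi$ and $\delta$ be constants, $s^{*2}\le n\le d^{O(1)}$, $s^{*5}\le d$, and $\log d\le\varrho\le d^{O(1)}$.

Algorithm 1 never needs more than $\max\{T+1,\lceil s^{*1/3}\rceil\}$ passes, so its memory is $d^{8/15+o(1)}$. For $p\le s^{*1/3}$, Theorem 5.6 permits memory $cd^{3/5}/\log d$. For larger $p$, the bound $c\sigma^2s^*/n$ suffices, and it holds for all estimators (Appendix C). Hence, for large $d$, memory $d^{0.55}$ and every $p\ge T+1$, the best error over the class is (1.2).

**Remark 5.8.** The instance in part (a) has repeated columns, dependent Gaussian coefficients and non-spherical Gaussian noise. Fewer passes might suffice for independent centered coefficients. The lower bounds concern passes over the features, and do not cover methods that sample rows.

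Table 1: Guarantees for sparse linear regression. Our rows take $\phi,\delta$ constant and $n,\varrho\le d^{O(1)}$.

| Method | Design | Signal | Prediction error | Cost |
|---|---|---|---|---|
| Chen and Gu (2016) | condition number $\kappa$ at sparsity $\kappa^2s^*$ | any | $\mathrm{poly}(\kappa)\,\sigma^2s^*\log d/n$ | grows with $\kappa$ |
| Chandrasekaran et al. (2025) | any | random support, bounded norm | $\sigma\,\mathrm{poly}(s^*,\log d,\log\log\kappa)/\sqrt n$ | polynomial time |
| Theorem 5.4 | any | generic values | $\sigma^2(s^*+s^{*2}/p^3)d^{o(1)}/n$ | $p\ge T+1$ passes |
| Theorem 5.5 | any | generic values | $\sigma^2s^*d^{o(1)}/n$ | $(nd)^{1+o(1)}$ if $s^*\le n\le\sqrt d$ |

### 5.2 IMPLICATIONS FOR SPECIFIC ESTIMATION PROBLEMS

Let $\rho_-(s)$ be the minimum of $\|Xv\|^2/n$ over $s$-sparse unit vectors $v$.

**Corollary 5.9.** If (5.1) holds and $\rho_-(M+s^*)>0$, then
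$$\|\mathrm{HT}(\hat\beta,s^*)-\beta^*\|^2\le\frac{4\sigma^2M}{n\,\rho_-(M+s^*)}.$$

*Proof.* The vector $\hat\beta-\beta^*$ is $(M+s^*)$-sparse. Also $\mathrm{HT}(\hat\beta,s^*)$ is at least as close to $\hat\beta$ as $\beta^*$ is, so thresholding at most doubles the distance to $\beta^*$. ∎

The sparsity level at which this eigenvalue is evaluated does not depend on a condition number.

**Corollary 5.10.** Let the rows of $X$ be independent $N(0,\Sigma)$ vectors, independent of $(\beta^*,\epsilon)$. The covariance $\Sigma$ is unknown and arbitrary, with positive diagonal. In the setting of Theorem 5.4 or 5.5, suppose $n\ge CM\ell$. Then, with probability at least $\mathbb P(\mathcal E_\varrho)-5\delta$,
$$(\hat\beta-\beta^*)^\top\Sigma(\hat\beta-\beta^*)\le4\sigma^2M/n.$$

*Proof.* For $k\le n/16$, an $n\times k$ standard Gaussian matrix has smallest singular value at least $\sqrt n/2$, except with probability $e^{-n/32}$. A union bound over supports gives $\|Xv\|^2/n\ge v^\top\Sigma v/4$ for all $(M+s^*)$-sparse $v$, except with probability $\delta$. Now apply the theorem conditionally on $X$. ∎

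## 6 CONCLUSIONS

For generic coefficients and polynomial signal-to-noise ratio, conditioning affects neither the prediction error nor the number of passes by more than a subpolynomial factor. In the regime of Remark 5.7, the two are related by (1.2). The factor $Q$ is large at practical sizes, and we report no experiments. We leave open whether $Q$ can be made polylogarithmic, and whether the results extend to generalized linear models.

## A PROOF OF THEOREM 5.4

By rescaling, assume $\sigma=1$ and $\|x_j\|=1$. We use freely that $\ell\ge\ell_0$ and $nd\varrho/\delta\le e^\ell$. Let $w_{j,t}$ be the weight at the start of stage $t$, and let $h_{j,t}=x_j^\top A_t^{-1}x_j$. The matrices $A_t$ increase with $t$, and $P_{U_t}^\perp\preceq A_t^{-1}\preceq I$.

### A.1 Concentration

Consider the following statements, for all $U$, $j$ and $t$.

- **(E1)** $\|P_U\epsilon\|^2\le\ell^2|U|$.
- **(E2)** $h_{j,t}\le\hat h_{j,t}\le4h_{j,t}$. In particular, $\|\psi_{j,t}\|\le1$.
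- **(E3)** $|\langle\psi_{j,t},g_t\rangle|\le\ell/4$.
- **(E4)** $A_{t+1}\succeq\frac12B_t$, where $B_t=\sum_{j\in F_t}w_{j,t+1}x_jx_j^\top$.
- **(E5)** Step 6 of stage $t$ selects at most $2\sum_{j\in F_t}q_j+\ell^2$ indices.

They hold together with probability at least $1-\delta$, by the following estimates.

A $1/2$-net in each subspace bounds the failure probability of (E1) by $\sum_{k\ge1}2(5d)^ke^{-\ell^2k/8}$. Each instance of (E2), (E3) and (E5) fails with probability at most $2e^{-c\ell^2}$, by the chi-square, Gaussian and Chernoff bounds.

For (E4), we use the matrix Chernoff bound (Tropp, 2012). It says that if independent $n\times n$ matrices $0\preceq Y_i\preceq aI$ have $\mathbb E\sum Y_i=I$, then $\sum Y_i\succeq I/2$ except with probability $ne^{-1/(8a)}$. The conditional mean of $A_{t+1}$ is $A_t+B_t$. Under (E2), every summand with $q_j<1$ is at most $A_t/\ell^2$. The deterministic summands can be split into arbitrarily small pieces. So the bound applies with $a=\ell^{-2}$, after normalizing by $A_t+B_t$.

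Summing (E4) over the earlier stages gives
$$\sum_jw_{j,t}x_jx_j^\top\preceq(2T+1)A_t. \tag{A.1}$$

Define $u_t^*$ by $[u_t^*]_j=\beta_j^*\hat h_{j,t}^{1/2}/\sigma_t$, and put $V_t=\|u_t^*\|_1$.

**Lemma A.1.** Under (E1)–(E3), we can write $z_t=\Psi_tu_t^*+e_t+e_t'$ with
$$\|e_t\|^2\le2\ell^2|U_t|/\sigma_t^2,\qquad\|\Psi_t^\top e_t'\|_\infty\le\ell/2.$$

*Proof.* Choose $U'\supseteq U_t$ maximizing $\|P_{U'}\epsilon\|^2-2\ell^2|U'|$. The maximum is at least $-2\ell^2|U_t|$, and by (E1) it is at most $-\ell^2|U'|$. Hence $|U'|\le2|U_t|$.

Adding an index $j$ to $U'$ cannot increase the objective. Therefore
$$|x_j^\top P_{U'}^\perp\epsilon|\le\sqrt2\,\ell\,\|P_{U'}^\perp x_j\|\le\sqrt2\,\ell\,h_{j,t}^{1/2}.$$
The matrix $A_t$ fixes $P_{U'}^\perp\epsilon$. So we may take $e_t=A_t^{-1/2}P_{U'}\epsilon/\sigma_t$ and $e_t'=P_{U'}^\perp\epsilon/\sigma_t+g_t$. The first claim follows from (E1). For the second, $|\langle\psi_{j,t},e_t'\rangle|\le\sqrt2\ell/K+\ell/4\le\ell/2$. ∎

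### A.2 True columns become short

The next lemma is the only place where Assumption 5.3 is used.

**Lemma A.2.** Let $\mathcal E'$ be the event that (E2) and (E4) hold. For every $j\in S$ and $t\le T$,
$$\mathbb E\Big[\mathbf 1_{\mathcal E_\varrho\cap\mathcal E'}\,|\beta_j^*|\,\hat h_{j,t}^{1/2}/\sigma_t\Big]\le\phi\exp(C\ell^{2/3}\log\ell).$$

*Proof.* Fix $\epsilon$ and $\beta^*_{-j}$. Let $\omega(b)$ be the expectation of $\mathbf 1_{\mathcal E'}\hat h_{j,t}^{1/2}/\sigma_t$ over the randomness of the algorithm when $\beta_j^*=b$. By (3.1) and the independence of $\epsilon$, it suffices to bound $\int_{-\varrho}^{\varrho}\omega(b)\,db$ uniformly. Comparison with the Gaussian density gives
$$\int_{-\varrho}^{\varrho}\omega(b)\,db\le\sqrt{2\pi e}\;\varrho\;\mathbb E_{b\sim N(0,\varrho^2)}\,\omega(b). \tag{A.2}$$
For the rest of the proof, we therefore let $\beta_j^*\sim N(0,\varrho^2)$.

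Put
$$I_t=\varrho^2h_{j,t}/\sigma_t^2,\qquad\Lambda_t=1+\sum_{r=0}^tI_r.$$
Since $\sigma_0\ge e^\ell\ge\varrho$, we have $I_0\le1$. Since $h_{j,t}$ is nonincreasing, $I_t\le G^2I_{t-1}$. Hence $r_t:=(\Lambda_t/\Lambda_{t-1})^{1/2}\le2G$ for $t\ge1$.

Let $\mathcal F_t$ be generated by $z_0,\dots,z_{t-1}$, the sketches $\Pi_0,\dots,\Pi_t$, and the sampling decisions of the earlier stages. Before step 9, the algorithm uses $y$ only through the vectors $z_r$. Thus $A_t$, $b_{t-1}$ and $\Lambda_t$ are $\mathcal F_t$-measurable.

Each $z_r$ equals an $\mathcal F_r$-measurable vector plus $\beta_j^*A_r^{-1/2}x_j/\sigma_r+g_r$. By Bayes' rule, $\beta_j^*$ given $\mathcal F_t$ is Gaussian with variance $\varrho^2/\Lambda_{t-1}$. So, given $\mathcal F_t$, the statistic
$$h_{j,t}^{-1/2}\big\langle A_t^{-1/2}x_j,\;z_t-A_t^{-1/2}Xb_{t-1}/\sigma_t\big\rangle$$
is Gaussian with variance $1+I_t/\Lambda_{t-1}=r_t^2$. If (E2) holds at stage $t$, then $j\notin F_t$ forces this statistic into $[-2\ell,2\ell]$. Whatever its mean is,
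$$\mathbb P(j\notin F_t\mid\mathcal F_t)\le2\ell/r_t.$$

Let $c_t$ count the flags of $j$ through stage $t$. Let $Z_t=\Lambda_t^{1/2}(2G)^{-c_t}$ if (E2) holds through stage $t$, and $Z_t=0$ otherwise. Then
$$\mathbb E[Z_t\mid\mathcal F_t]\le Z_{t-1}\,r_t\Big(\frac{2\ell}{r_t}+\frac1{2G}\Big)\le(2\ell+1)Z_{t-1}.$$
Hence $\mathbb EZ_t\le\sqrt2(2\ell+1)^T$.

Put $R=\lceil2\ell^{1/3}\rceil$, and work on $\mathcal E'$. If $j$ has at least $R$ flags before stage $t$, then $w_{j,t}\ge e^{2\ell}/d\ge\varrho^2$. By (A.1), $w_{j,t}h_{j,t}\le2T+1$, so $I_t\le(2T+1)/K^2\le1$. Otherwise $c_t\le R$, and $I_t^{1/2}\le(2G)^RZ_t$. Combining the two cases,
$$\varrho\,\mathbb E\,\omega(\beta_j^*)\le2\,\mathbb E\big[\mathbf 1_{\mathcal E'}I_t^{1/2}\big]\le2+2\sqrt2\,(2\ell+1)^T(2G)^R.$$
This is $\exp(O(\ell^{2/3}\log\ell))$, and (A.2) completes the proof. ∎

### A.3 The inner loop

**Lemma A.3.** Suppose $\|\psi_j\|\le1$ for all $j$. Let $u^*$ be any vector, and put $V=\|u^*\|_1$.

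(i) Algorithm 2 always satisfies $f(u^{(p_0)})\le f(u^*)+V+8\ell^2V^2/p_0^3$.

(ii) Suppose $z=\Psi u^*+e+e'$ with $\|\Psi^\top e'\|_\infty\le\ell/2$. Then the expected number of additions to $\mathcal B$, counted with repetition, is at most $3p_0+p_0^2(V+\|e\|)^2$.

*Proof.* (i) Put $D_k=f(u^{(k)})-f(u^*)-V$, which is nonincreasing. Let $\bar v_k=\max_jv_{j,k}$, and let $a_k$ be the sum of $|u_j^*|$ over the violators of pass $k$.

By optimality, members of $\mathcal B$ do not violate. An index that has violated $\lceil\log_2d\rceil\le2\ell$ times has $\alpha_j=1$, and so lies in $\mathcal B$. Thus $\sum_ka_k\le2\ell V$.

The residual $r=z-\Psi u^{(k)}$ satisfies $\langle r,\Psi u^{(k)}\rangle=\ell\|u^{(k)}\|_1$. Convexity then gives
$$f(u^{(k)})-f(u^*)\le\sum_j\big(u_j^*\langle\psi_j,r\rangle-\ell|u_j^*|\big)\le\sum_j|u_j^*|v_{j,k}\le V+a_k\bar v_k.$$
So $D_k\le a_k\bar v_k$. A step on the maximizing coordinate shows that $D_k-D_{k+1}\ge\bar v_k^2/2$.

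If $D_{p_0}\le0$, we are done. Otherwise all $D_k$ and $a_k$ are positive, and $1/D_{k+1}-1/D_k\ge1/(2a_k^2)$. By Jensen's inequality,
$$\frac1{D_{p_0}}\ge\sum_{k<p_0}\frac1{2a_k^2}\ge\frac{p_0^3}{2(\sum_ka_k)^2}\ge\frac{p_0^3}{8\ell^2V^2}.$$

(ii) Every iterate $u$ has $f(u)\le f(0)$. Expanding this inequality gives
$$\tfrac\ell2\|u\|_1\le\langle\Psi u^*+e,\Psi u\rangle-\tfrac12\|\Psi u\|^2\le\tfrac12(V+\|e\|)^2.$$

Condition on everything before one random sample $\mathcal R$ is drawn in step 4. Write the next block as $\mathcal B^0\cup\mathcal R$, where $\mathcal B^0$ includes the maximizer. Let $u$ be the next iterate. Let $\mathcal V_j$ be the event that $j$ violates at the minimizer on $\mathcal B^0\cup(\mathcal R\setminus\{j\})$.

If $j$ violates at $u$, then $j\notin\mathcal R$ and $\mathcal V_j$ holds. The event $\mathcal V_j$ is independent of $\{j\in\mathcal R\}$. Hence
$$\mathbb E\sum_{j\text{ violates at }u}\alpha_j\le\sum_j\mathbb P(j\in\mathcal R,\ \mathcal V_j).$$

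Suppose that $j\in\mathcal R$ and $\mathcal V_j$ holds, so that $j\notin\mathcal B^0$. Let $r(a)$ be the Lasso residual for the response $z-a\psi_j$ on the block without $j$. It is the projection of that response onto a fixed polyhedron, so it is $1$-Lipschitz in $a$. We have $|\langle\psi_j,r(0)\rangle|>\ell+1$, while $|\langle\psi_j,r(u_j)\rangle|\le\ell$. Therefore $|u_j|>1$.

There are at most $\|u\|_1\le(V+\|e\|)^2$ such indices. So $\sum_j\alpha_j$, which is at most $2$ after the first pass, grows in expectation by at most $(V+\|e\|)^2$ in each later pass. Summing over the passes proves (ii). ∎

### A.4 Completing the proof

Work on $\mathcal E_\varrho$ and (E1)–(E5). By Lemma A.2 and Markov's inequality, outside a further event of probability $\delta$,
$$\max_tV_t\le\bar V:=\phi s^*\exp(C\ell^{2/3}\log\ell)/\delta.$$
Let $f_t$ be the objective (4.1) at stage $t$. Lemma A.3(i) gives
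$$f_t(u_t)\le f_t(u_t^*)+\gamma, \tag{A.3}$$
with $\gamma=\bar V+8\ell^2\bar V^2/p_0^3$. Put $\Gamma=6\ell\bar V+4\gamma$.

**The fit at each stage.** Let $\Delta_t=\Psi_t(u_t-u_t^*)$. Expanding (A.3) with Lemma A.1 gives
$$\tfrac12\|\Delta_t\|^2+\ell\|u_t\|_1\le\langle e_t,\Delta_t\rangle+\tfrac\ell2(\|u_t\|_1+V_t)+\ell V_t+\gamma.$$
Since $\langle e_t,\Delta_t\rangle\le\|e_t\|^2+\frac14\|\Delta_t\|^2$, we get
$$\|\Delta_t\|^2+\|u_t\|_1\le4\|e_t\|^2+\Gamma. \tag{A.4}$$

**The size of $U_t$.** For $t\ge1$, let $\xi_t=A_t^{-1/2}X(\beta^*-b_{t-1})/\sigma_t$. Because $A_t\succeq A_{t-1}$,
$$\|\xi_t\|^2\le G^2\|\Delta_{t-1}\|^2\le G^2\Gamma+8\ell^2|U_t|/K^2.$$
The vector tested in step 5 is $\xi_t+e_t+e_t'$. So every $j\in F_t$ satisfies $|\langle\psi_{j,t},\xi_t+e_t\rangle|>\ell/2$. By (A.1),
$$\frac{\ell^2}{4}\sum_{j\in F_t}w_{j,t}\hat h_{j,t}\le\sum_jw_{j,t}\langle A_t^{-1/2}x_j,\xi_t+e_t\rangle^2\le(2T+1)\|\xi_t+e_t\|^2.$$
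It follows that
$$\sum_{j\in F_t}w_{j,t}\hat h_{j,t}\le2G^2\Gamma+20\ell^2|U_t|/K^2.$$
Let $L_t\ge|U_t|$ count the selections in step 6 before stage $t$. By (E5),
$$L_{t+1}\le(1+40\ell^4/K)L_t+5\ell^2KG^2\Gamma.$$
We have $L_1=0$ and $40\ell^4/K\le1/T$. Hence, for all $t$,
$$L_t\le5eT\ell^2KG^2\Gamma\le K^2\Gamma,\qquad\|e_t\|^2\le2\ell^2\Gamma. \tag{A.5}$$

**The output.** Define $u'_j=[u_T]_j/\min\{1,|[u_T]_j|\}$ for $j\in J$, and $u'_j=0$ otherwise. Conditional on the stages, $u'$ has independent coordinates and mean $u_T$. Both $\mathbb E|J|$ and $\mathbb E\|\Psi_T(u'-u_T)\|^2$ are at most $\|u_T\|_1$. By (A.4), (A.5) and Markov's inequality, except with probability $\delta$,
$$|J|+\|\Psi_T(u'-u_T^*)\|^2\le18\ell^2\Gamma/\delta.$$
Let $W=U_T\cup J$. We use $P_W^\perp\preceq A_T^{-1}$, $\sigma_T=K$, and (E1). Since $u'$ is supported on $W$,
$$\|X(\hat\beta-\beta^*)\|^2=\|P_W^\perp X\beta^*\|^2+\|P_W\epsilon\|^2\le K^2\|\Psi_T(u'-u_T^*)\|^2+\ell^2|W|.$$
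This quantity and $|W|$ are both $O(\ell^4K^2\Gamma/\delta)$. Since $p_0\ge p/(2T+2)$, this proves (5.1).

**Resources.** Apply Lemma A.3(ii) conditionally at each stage whose input satisfies (E2), the decomposition of Lemma A.1, $V_t\le\bar V$ and (A.5). By Markov's inequality, except with probability $\delta$, the two algorithms make $O(\ell^3K^2p^2(\bar V^2+\Gamma)/\delta)$ selections in total.

Store each selected column, with $O(\ell)$ bits recording its index and when it was selected. Also store the running maximizer in the current pass. From these data, $y$ and the random tape, one can recompute every earlier matrix and residual. One can then recompute the weights of the column being read. Thus memory $m$ suffices.

If the weights are stored, processing $x_j$ requires $\ell^2+O(1)$ inner products with vectors prepared before the pass. All other work involves only $y$, the random draws and the selected columns. The four exceptional events have total probability at most $4\delta$. ∎

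## B PROOF OF THEOREM 5.5

The statistical analysis in Appendix A needs only two properties of the inner solver. It must satisfy (A.3), and it must use $y$ only through $z_t$. We achieve (A.3) with $\gamma=1$, which gives the stated $M$. Again take $\sigma=1$ and unit columns.

We use the main theorem of van den Brand et al. (2020). Consider a feasible program $\min\{a^\top\zeta:B\zeta=h,\ \zeta\ge0\}$. Suppose $B\in\mathbb R^{n'\times d'}$ has full row rank and no zero column, and all feasible points have norm at most $R$. For $\eta\in(0,1]$, in expected time $(n'd'+n'^3)\,\mathrm{polylog}(d'/\eta)$, one can find $\zeta\ge0$ with
$$a^\top\zeta\le\mathrm{OPT}+\eta\|a\|R,\qquad\|B\zeta-h\|\le\eta(\|B\|_FR+\|h\|).$$

Let $\mathcal G=n^{-1/2}\mathbb Z\cap[-\ell\sqrt n,\ell\sqrt n]$. Use nonnegative variables $b^+,b^-\in\mathbb R^d$ and $\lambda_{i\theta}$, for $i\in[n]$ and $\theta\in\mathcal G$. Write $r_i=\sum_\theta\theta\lambda_{i\theta}$. Minimize
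$$\frac12\sum_{i,\theta}\theta^2\lambda_{i\theta}+\frac{\ell}{\sigma_t}\sum_j\hat h_{j,t}^{1/2}(b_j^++b_j^-)$$
subject to
$$X(b^+-b^-)+\sigma_tA_t^{1/2}r=\sigma_tA_t^{1/2}z_t,\qquad\sum_\theta\lambda_{i\theta}=1\ \ (i\in[n]),\qquad\sum_j(b_j^++b_j^-)\le d\varrho.$$
With one slack variable, there are $2n+1$ linearly independent equations and $2d+O(\ell n^2)$ variables. At a feasible point, Jensen's inequality shows that the objective is at least $f_t(u)$, where $u$ corresponds to $b^+-b^-$ as in step 8.

Except with probability $4ne^{-\ell^2/8}$,
$$\|z_t-\Psi_tu_t^*\|\le\|\epsilon\|+\|g_t\|\le\ell\sqrt n.$$
On $\mathcal E_\varrho$, take $b^\pm$ to be the positive and negative parts of $\beta^*$, and interpolate each $r_i$ between adjacent grid points. This gives a feasible point of value at most $f_t(u_t^*)+1/8$.

Under (E2), $\|A_{t+1}\|\le(d+1)\|A_t\|+K^T$. So $R$ and all entries of the program are at most $e^{O(\ell^2)}$ in magnitude. For $\eta=e^{-C\ell^2}$, the objective error and the constraint residual together add at most $1/2$ to the bound on $f_t$. Run $\ell^2$ independent copies with a time cutoff, and keep the output with the smallest $f_t$. This gives (A.3) with $\gamma=1$, and the extra failure probability over all stages is at most $\delta$.

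The linear programs cost $(nd+n^3)\ell^{O(1)}$. By (A.5), forming the matrices $A_t^{\pm1/2}$ and the final fit costs $(n^3+n^2M)\ell^{O(1)}$. ∎

## C PROOF OF THEOREM 5.6

Notation introduced in this appendix is local to it.

### C.1 Pointer chasing for permutations

Let $N$ be even, and let $\pi_1,\dots,\pi_k$ be independent uniform permutations of $[N]$. Put $i_0=1$ and $i_t=\pi_t(i_{t-1})$. Alice holds the $\pi_t$ with $t$ odd, and Bob holds the others. They send $k$ alternating messages of $L$ bits each, starting with Bob. The next lemma adapts the standard pointer chasing argument to permutations.

**Lemma C.1.** Any guess of the parity of $i_k$, based on the messages and public randomness, is correct with probability at most
$$\tfrac12+k\sqrt{6k(L+\log_2N)/N}.$$

*Proof.* Fix the public randomness. Let $W_t$ consist of the first $t$ messages and $i_1,\dots,i_{t-1}$. Let $\varepsilon_t$ be the expected total variation distance between the law of $i_t$ given $W_t$ and the uniform law. Then $\varepsilon_1=0$.

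For $t\ge2$, condition on $W=W_{t-1}$. Each value of $W$ defines a rectangle, so the two players' inputs remain independent. Both $i_{t-1}$ and message $t$ are determined by $W$ and the input of the player who does not hold $\pi_t$. Let $D_W(i)\in[0,1]$ be the distance from uniform of the law of $\pi_t(i)$ given $W$. Then
$$\varepsilon_t=\mathbb ED_W(i_{t-1})\le\varepsilon_{t-1}+\frac1N\,\mathbb E\sum_iD_W(i).$$

For each value $w$, choose sets $E_{w,i}\subseteq[N]$ attaining the distances $D_w(i)$. Put
$$Y_w=\sum_i\big(\mathbf 1\{\pi_t(i)\in E_{w,i}\}-|E_{w,i}|/N\big).$$
Then $\mathbb E\sum_iD_W(i)=\mathbb EY_W\le\mathbb E\max_wY_w$.

Each $Y_w$ has mean zero and changes by at most $2$ under a transposition. Exposing $\pi_t$ one value at a time therefore gives a martingale with increments bounded by $2$. Hence $\mathbb Ee^{aY_w}\le e^{2a^2N}$ for all real $a$. There are at most $2^{k(L+\log_2N)}$ values of $w$, so
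$$\mathbb E\max_wY_w\le\sqrt{6Nk(L+\log_2N)}.$$
Summing over $t$ bounds $\varepsilon_k$. A guess is correct with probability at most $1/2+\varepsilon_k$. ∎

### C.2 The construction

Put
$$k=2p,\qquad N=2\lfloor d/(2s^*)\rfloor,\qquad g=\lfloor s^*/(k+1)\rfloor.$$
Using public randomness, draw independent vectors $v_{t,i}\sim N(0,I/n)$ in $\mathbb R^n$, for $0\le t\le k+1$ and $i\in[N]$. The design contains $g$ copies of each of the columns
$$v_{t-1,i}-v_{t,\pi_t(i)}\quad(1\le t\le k),\qquad\qquad v_{k,i}-\mathbf 1\{i\text{ odd}\}\,v_{k+1,i}.$$
Pad it to $d$ columns with copies of a fixed unit vector. List first the columns that depend on Bob's permutations.

For a parameter $0<\lambda\le\sigma\sqrt{n(k+2)}$ and a public $\xi\sim N(0,I)$, put
$$\mu=\lambda v_{0,1},\qquad y=\mu+\sigma\xi,\qquad E_0=\frac{\lambda^2}{4(k+2)}.$$

The players simulate $p$ passes with $k$ messages. A stored column is described by its position and one pointer value, so $L=O(m\log d)$. They guess that $i_k$ is even exactly when $\|\hat\mu-\mu\|^2\le E_0$. By Lemma C.1 and the bound on $m$, with $c$ small enough,
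$$\mathbb P(\text{the guess is correct})\le0.51. \tag{C.1}$$

Let $X_c$ contain one copy of each of the $k+1$ columns along the path $i_0,\dots,i_k$.

**Odd endpoint.** Fix permutations with $i_k$ odd. The $k+2$ Gaussian vectors on the path enter $X$ only through their consecutive differences. Their average is independent of $X$ and has covariance $I/(n(k+2))$. Moreover, $v_{0,1}$ equals this average plus a function of $X$.

Given $(X,y)$, the vector $\mu$ is therefore a spherical Gaussian with coordinate variance
$$\frac{\lambda^2}{n(k+2)+\lambda^2/\sigma^2}\ge\frac{2E_0}{n}.$$
A ball of fixed radius has the greatest Gaussian probability when it is centered at the mean. Hence every estimator satisfies
$$\mathbb P(\|\hat\mu-\mu\|^2\le E_0)\le\mathbb P(\chi_n^2\le n/2)\le0.01.$$

**Even endpoint.** Now the columns of $X_c$ sum to $v_{0,1}$, so $\mu=\lambda X_c\mathbf 1$. The matrix $X_c$ is the product of an $n\times(k+1)$ matrix of independent $N(0,1/n)$ entries and a matrix of norm at most $2$. Since $k+1\le cn$, we have $\|X_c\|\le4$ with probability at least $0.99$. Call a realization of the permutations and vectors *good* if $i_k$ is even and $\|X_c\|\le4$.

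Suppose that on every good realization, $\|\hat\mu-\mu\|^2\le E_0$ with probability at least $0.49$. Then the guess would be correct with probability at least $\frac12(0.99)+\frac12(0.99)(0.49)>0.7$, contradicting (C.1). So there is a good realization such that, for $y\sim N(\mu,\sigma^2I)$,
$$\mathbb P(\|\hat\mu-\mu\|^2>E_0)\ge0.51. \tag{C.2}$$
In each part below we choose $\lambda$ and then fix such a realization.

### C.3 Part (b)

Take $\lambda=\sigma\sqrt{n(k+2)}$. Give coefficient $\lambda$ to one copy of each path column, and let $\epsilon\sim N(0,\sigma^2I)$. Then $X\beta^*=\mu$ and $E_0=\sigma^2n/4$. Also $|\beta_j^*|\|x_j\|\le4\lambda\le4\sigma n$. The claim follows from (C.2).

### C.4 Part (a)

We first obtain the term $s^*$. Take $s^*$ orthonormal true columns, independent $N(0,\sigma^2)$ coefficients, and $\epsilon\sim N(0,\sigma^2I)$. The posterior variance of each coefficient is $\sigma^2/2$. So every estimator has $\|\hat\mu-X\beta^*\|^2\ge\sigma^2s^*/8$ with probability at least $\mathbb P(\chi^2_{s^*}\ge s^*/4)\ge1/2$.

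For the second term, take
$$\tau=\sigma/4,\qquad\lambda=\min\big\{\phi g\tau/20,\ \sigma\sqrt{n(k+2)}\big\}.$$
Then $E_0\ge c\sigma^2\min\{n,(\phi s^*)^2/p^3\}$. If $E_0<400\sigma^2s^*$, the first instance already proves the claim. Assume otherwise.

For each path column, give its $g$ copies the coefficients
$$\frac{\lambda+\tau\eta_t}{g}\mathbf 1+\tau\Big(I-\frac{\mathbf 1\mathbf 1^\top}{g}\Big)\zeta_t,\qquad t=1,\dots,k+1,$$
where the $\eta_t\sim N(0,1)$ and $\zeta_t\sim N(0,I_g)$ are independent. All other coefficients are zero.

Each nonzero coefficient has mean at most $\phi\tau/20$ and variance at most $\tau^2$. The precision matrix of a group is $\tau^{-2}(I+(1-1/g)\mathbf 1\mathbf 1^\top)$, so each conditional standard deviation is at least $\tau/\sqrt2$. By (3.2),
$$\phi_j\le\big(1+\sqrt2+\sqrt2\,\phi/20\big)/\sqrt{2\pi}\le\phi.$$
Thus Assumption 5.3 holds. In both instances, the Gaussian tail bound gives the stated value of $\varrho$.

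Independently, draw $\epsilon\sim N(0,\sigma^2I-\tau^2X_cX_c^\top)$. This covariance lies between $0$ and $\sigma^2I$, because $\|X_c\|\le4$. So Assumption 5.2 holds.

We have $X\beta^*=\mu+\tau X_c\eta$. Hence $y=X\beta^*+\epsilon$ has law exactly $N(\mu,\sigma^2I)$, and (C.2) applies. By Markov's inequality, with probability at least $0.99$,
$$\|X\beta^*-\mu\|^2\le100\sigma^2(k+1)\le E_0/4.$$
Therefore $\|\hat\mu-X\beta^*\|^2\ge E_0/4$ with probability at least $1/2$. Taking the harder of the two instances proves part (a). ∎
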